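# From Plateaus to Equilibria: How Many Partitions Does the Constant Potts Model Need to Cover All Resolutions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hedonic game of the Constant Potts Model (CPM), the resolutions at which a given partition is an equilibrium form an interval. We ask how many partitions of an $n$-node graph into $K$ communities are needed, in the worst case, for these intervals to cover $[0,1]$.

*Equilibria:* The answer is $\Theta(n)$ for $K=2$ and $\Theta(n\sqrt{\log n})$ for every fixed $K\ge3$. The logarithmic factor comes entirely from resolutions near fractions with denominator at most $K$.

*Optima:* If every resolution must be served by a global optimum, the answer is $\Theta(n^{4/3})$ for every $K\ge4$, including an unrestricted number of communities. In the unrestricted case, the previous bounds in terms of $n$ were $\Omega(n)$ and $O(n^2)$.

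*Robustness:* For fixed $K$, in every graph, most resolutions have an equilibrium that is stable on an interval of length $\Omega(1/n)$.

**Keywords:** Community Detection, Constant Potts Model, Hedonic Games, Resolution Profile, Parametric Optimization

## 1. Introduction

A network can have meaningful communities at several scales. The Constant Potts Model [2] selects a scale through a resolution $\gamma\in[0,1]$. Since the right value is rarely known, it is common to scan the whole range and inspect the partitions that appear.

Felipe, Avrachenkov and Menasché [1] study CPM as a game played by the nodes. They show that a partition which is an equilibrium at two resolutions is an equilibrium between them, and they use the resulting interval to measure its robustness. In their example of a triangle with a pendant node, the grand coalition is stable on $[0,1/3]$, and the partition that separates the pendant node is stable on $[1/3,1]$. A list of two partitions therefore serves every resolution. We ask **how long such a list must be for a general graph**.

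**The model.** Let $G$ be a simple unweighted graph with $n$ nodes and $m$ edges. We adopt the convention of [1].

**Assumption 1.** A partition $\pi=(\mathcal C_1,\dots,\mathcal C_K)$ has $K$ communities, some of which may be empty, and a node may move to any of them. Taking $K\ge n$ leaves the number of communities unrestricted.

Write $n_k=|\mathcal C_k|$. Let $e(\pi)$ be the number of edges inside communities, and let $p(\pi)=\sum_k\binom{n_k}{2}$. The CPM potential is
$$\Phi^\gamma(\pi)=e(\pi)-\gamma\,p(\pi).$$
A partition is a *$\gamma$-equilibrium* if no move of a single node increases $\Phi^\gamma$. It is *$\gamma$-optimal* if it maximizes $\Phi^\gamma$.

**Equilibrium perspective.** A family of partitions *covers* a set of resolutions if it contains a $\gamma$-equilibrium for every $\gamma$ in that set. Let $\mathrm{Eq}_K(n)$ be the size of a smallest family covering $[0,1]$, maximized over graphs with at most $n$ nodes.

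**Optimization perspective.** Define $\mathrm{Opt}_K(n)$ in the same way, but require a $\gamma$-optimal partition for every $\gamma$. Optima are equilibria, so $\mathrm{Eq}_K(n)\le \mathrm{Opt}_K(n)$.

**Contributions.** Table 1 collects the results.

| Communities | $\mathrm{Eq}_K(n)$ | $\mathrm{Opt}_K(n)$ |
|---|---|---|
| $K=2$ | $n/2+O(1)$ | $n/2+O(1)$ |
| $K=3$ | $\Theta(n\sqrt{\log n})$ | $\Omega(n^{4/3}/\sqrt{\log n})$ and $O(n^{4/3})$ |
| fixed $K\ge4$ | $\Theta(n\sqrt{\log n})$ | $\Theta(n^{4/3})$ |
| unrestricted | $\Omega(n\sqrt{\log n})$ and $O(n^{4/3})$ | $\Theta(n^{4/3})$ |

*Table 1: Worst-case number of partitions needed for all resolutions.*

- **A tight bound for equilibria.** In every graph, $O(K^4n\sqrt{\log n})$ partitions suffice (Theorem 1). Some graphs have $\Omega(n\sqrt{\log n})$ different partitions, each of which is the *only* equilibrium at some resolution (Theorem 2).
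- **A robustness guarantee.** For fixed $K$, most resolutions lie in a stability interval of length $\Omega(1/n)$ (Corollary 1).
- **A tight bound for optima.** Unweighted graphs can realize a large class of energy landscapes exactly (Theorem 3). This gives graphs with $\Omega(n^{4/3})$ successive optima (Theorem 4).

**Outline.** Section 2 reviews earlier work and the tools we use. Section 3 proves the results, and Section 4 lists what remains open.

## 2. Background and Literature Review

Section 2.1 places the question in the literature on resolution scanning. Sections 2.2 and 2.3 record the facts needed later.

### 2.1 From Resolution Profiles to Robust Equilibria

Traag, Krings and Van Dooren [3] showed that a CPM optimum persists on an interval of resolutions, called a plateau, and that $p$ is nonincreasing along the optima. They used this to scan resolutions by bisection. The CHAMP method of Weir et al. [4] extracts the upper envelope from a given collection of partitions.

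The closest work is that of Gan, Gleich, Veldt, Wirth and Zhang [5], whose LambdaPrime objective has the same optima as unrestricted CPM. They proved that $m$ partitions suffice to contain an optimum for every $\gamma\in(0,1)$, and that a star needs $m=n-1$. They also showed that $O(\log n)$ partitions suffice for a constant-factor approximation of their objective. For exact optima this leaves a gap between $n-1$ and order $n^2$, and we know of no later improvement.

The hedonic view of CPM appears in [6] and rests on the potential for symmetric additively separable games [7]. Stability intervals of equilibria are studied in [1]. To our knowledge, the covering question for equilibria has not been considered. Lower bounds for optima do not answer it, because a single poor but persistent local optimum can cover many plateaus.

### 2.2 Moves and Familiarity Indices

Let $A$ be the adjacency matrix. The utility of node $i$ in a community $\mathcal C$ is $\varphi_i^\gamma(\mathcal C)=\sum_{j\in\mathcal C\setminus\{i\}}(A_{ij}-\gamma)$. When $i$ moves from $\mathcal B$ to $\mathcal A$, both its utility and $\Phi^\gamma$ change by
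$$\Delta d-\gamma\,\Delta n,\qquad \Delta n=n_{\mathcal A}-n_{\mathcal B}+1. \tag{1}$$
Here the integer $\Delta d$ is the change in the number of neighbors of $i$ in its community. When $\Delta n\ne0$, the ratio $\Delta d/\Delta n$ is the *Familiarity Index* of the move [1].

**Lemma 1.** *Let $I$ be an interval of resolutions and let $M\subset I$ be finite. Suppose every $\gamma\in I$ has a $\gamma$-equilibrium whose moves have no Familiarity Index in $I\setminus M$. Then $2|M|+1$ partitions cover $I$.*

*Proof.* Take such an equilibrium at each point of $M$ and at one point of each component of $I\setminus M$. By (1), none of its gains changes sign on that component. ∎

Two nodes are *twins* if they are adjacent and have the same other neighbors.

**Lemma 2.** *If $\gamma<1$, twins share a community in every $\gamma$-equilibrium.*

*Proof.* If they are apart, their gains from joining each other's community sum to $2(1-\gamma)>0$. ∎

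### 2.3 Two Classical Tools

**Fact 1 (Matrix rounding; see [8]).** *A matrix with entries in $[0,1]$ can be rounded to a $0/1$ matrix so that the sum of every initial segment of every row and column becomes the floor or the ceiling of its original value.*

This also follows from total unimodularity, since the initial segments of the rows form one laminar family and those of the columns form another.

**Fact 2 (Bernays [9]).** *The number of positive integers up to $T$ of the form $x^2+xy+y^2$, with $x,y\in\mathbb Z$, is $\Theta(T/\sqrt{\log T})$.*

We also borrow two ideas. The first is Jarník's count of the corners of a convex lattice polygon [10], a type of argument also used in parametric sequence alignment [11]. The second is to encode an integer by an initial segment of binary variables, as in multi-label energy minimization [12] and domain-wall encodings [13]. Those encodings use adjustable weights, whereas every interaction available here equals $1-\gamma$ or $-\gamma$.

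## 3. Analytical Contributions

Section 3.1 gives two elementary bounds. Section 3.2 treats equilibria and Section 3.3 treats optima. Symbols introduced for a construction are local to it.

### 3.1 Elementary Bounds

**Proposition 1.** *For every graph and every $K$, some family of at most $1+3(mn^2)^{1/3}$ partitions contains an optimum for each resolution. In particular, $\mathrm{Opt}_K(n)=O(n^{4/3})$.*

*Proof.* Assume $m\ge1$, and take one partition for each linear piece of $\gamma\mapsto\max_\pi\Phi^\gamma(\pi)$ on $[0,1]$. At a breakpoint $\gamma\in(0,1)$, the values $e$ and $p$ drop by positive integers $\Delta e$ and $\Delta p$ with ratio $\gamma$. The pairs $(\Delta e,\Delta p)$ are therefore distinct. Moreover, $\sum\Delta e\le m$ and $\sum\Delta p\le n^2$.

Let $T=(mn^2)^{1/3}$. At most $T$ pairs have $\Delta e>m/T$, and at most $T$ have $\Delta p>n^2/T$. At most $mn^2/T^2=T$ pairs remain. ∎

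For two communities, the star used in [5] is essentially the worst case, even for equilibria.

**Proposition 2.** $\lceil n/2\rceil\le\mathrm{Eq}_2(n)\le\mathrm{Opt}_2(n)\le\lfloor n/2\rfloor+1$.

*Proof.* The function $p$ takes at most $\lfloor n/2\rfloor+1$ values. Keeping a partition with largest $e$ for each value gives the upper bound.

In an equilibrium of the $n$-node star, let $\mathcal A$ contain the center, let $\mathcal B$ be the other community, and put $u=|\mathcal A|-|\mathcal B|$. A leaf in $\mathcal A$ forces $\gamma(u-1)\le1$, and a leaf in $\mathcal B$ forces $\gamma(u+1)\ge1$.

Take $\gamma=1/u_0$, where $1\le u_0\le n$ and $u_0\equiv n\pmod 2$. Then $|u-u_0|\le1$; if one side has no leaf, the corresponding inequality is automatic. Parity gives $u=u_0$, and there are $\lceil n/2\rceil$ choices of $u_0$. ∎

### 3.2 Covering All Resolutions by Equilibria

#### 3.2.1 Small Gains Confine the Community Sizes

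Write $\|x\|$ for the distance from $x$ to the nearest integer.

**Lemma 3.** *Consider a sequence of improving moves at resolution $\gamma$ with total gain $\delta$. If $\|j\gamma\|>2\delta$ for $j=1,\dots,K$, then every community size stays within $K-1$ of its initial value.*

*Proof.* Call $\gamma n_k \bmod 1$ the *phase* of community $k$. By (1), a move from $\mathcal B$ to $\mathcal A$ with gain $g$ satisfies
$$\gamma(n_{\mathcal A}+1)\equiv\gamma n_{\mathcal B}-g,\qquad \gamma(n_{\mathcal B}-1)\equiv\gamma n_{\mathcal A}+g\pmod 1 .$$
The move thus exchanges two phases and displaces each by $g$. By induction, every phase is always within $\delta$ of one of the $K$ initial phases.

Suppose some community takes $K+1$ consecutive sizes. Two of these sizes have phases within $\delta$ of the same initial phase. Their difference $j\in\{1,\dots,K\}$ satisfies $\|j\gamma\|\le2\delta$, a contradiction. ∎

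#### 3.2.2 The Upper Bound

**Theorem 1.** *For all $K,n\ge2$, $\mathrm{Eq}_K(n)=O(K^4n\sqrt{\log n})$, with an absolute implied constant.*

The idea is to cut $[0,1]$ into windows and to start better-response dynamics from an optimum at the left end of each window. Little potential is left to gain, so Lemma 3 nearly freezes the community sizes. Few Familiarity Indices can then occur.

*Proof.* By Proposition 1 we may assume $K\le n^{1/12}$. Let $\mathcal F$ be the set of fractions in $[0,1]$ with denominator at most $K$, so that $|\mathcal F|\le K^2$.

**Resolutions very close to $\mathcal F$.** Familiarity Indices have denominator at most $n$, so distinct ones are at least $n^{-2}$ apart. By Lemma 1, $O(K^2)$ partitions cover all resolutions within $n^{-2}$ of $\mathcal F$.

**Pieces.** Cut the remaining resolutions at the midpoints between consecutive elements of $\mathcal F$, and wherever the distance to $\mathcal F$ equals $2^sn^{-2}$ for an integer $s\ge0$. This gives $O(K^2\log n)$ disjoint pieces $T=[\gamma',\gamma'')$ with
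$$|T|\le\operatorname{dist}(\gamma,\mathcal F)\le\|j\gamma\|\qquad(\gamma\in T,\ 1\le j\le K). \tag{2}$$

Let $P(\gamma)$ be the least value of $p$ among $\gamma$-optimal partitions. It is minus the right derivative of the convex function $\max_\pi\Phi^\gamma(\pi)$, so it is nonincreasing and right-continuous. Put $D_T=P(\gamma')-P(\gamma'')$. Then $\sum_TD_T\le n^2$.

**Windows.** Let $h=2\lceil\sqrt{D_T}\,\rceil+1$ and cut $T$ into $h$ equal parts. If $D_T>0$, also cut wherever $\lfloor h(P(\gamma')-P(\gamma))/D_T\rfloor$ jumps. We obtain at most $2h$ windows $I=[a,b)$, and each satisfies
$$\gamma-a\le |T|/h,\qquad P(a)-P(\gamma)\le D_T/h\qquad(\gamma\in I).$$
By Cauchy–Schwarz, the total number of windows is
$$O\Big(\sum_T\big(1+\sqrt{D_T}\big)\Big)=O\big(Kn\sqrt{\log n}\big). \tag{3}$$

**Covering a window.** For each $\gamma$, let $\pi_\gamma$ be $\gamma$-optimal with $p(\pi_\gamma)=P(\gamma)$. Since $\Phi^a(\pi_\gamma)\le\Phi^a(\pi_a)$, every $\gamma\in I$ satisfies
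$$\Phi^\gamma(\pi_\gamma)-\Phi^\gamma(\pi_a)\le(\gamma-a)\big(P(a)-P(\gamma)\big)\le |T|D_T/h^2<|T|/2 .$$
Run better-response dynamics at resolution $\gamma$ from $\pi_a$. By (2) and Lemma 3, it ends in an equilibrium whose sizes are within $K-1$ of those of $\pi_a$.

The values $\Delta n$ of the moves of this equilibrium lie in a set of $O(K^3)$ integers in $[-n,n]$ that depends only on the window. Each nonzero value gives at most $1+n|I|$ possible Familiarity Indices in $I$. By Lemma 1, $O(K^3(1+n|I|))$ partitions cover $I$. Summing over windows and using (3) proves the theorem. ∎

**Corollary 1.** *For all $K\ge2$ and $\varepsilon>0$ there is $c>0$ with the following property. In every $n$-node graph, each resolution outside a set of measure at most $\varepsilon$ lies in an interval of length at least $c/n$ on which a single partition is an equilibrium.*

*Proof.* Discard the resolutions within $\varepsilon/(4K^2)$ of $\mathcal F$, which have measure at most $\varepsilon/2$. The rest splits into $O_{K,\varepsilon}(1)$ pieces satisfying (2). The proof above covers them by $M=O_{K,\varepsilon}(n)$ stability intervals. Those shorter than $\varepsilon/(2M)$ have total length at most $\varepsilon/2$. ∎

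#### 3.2.3 A Matching Lower Bound

**Theorem 2.** *For every large $n$ there is a graph with at most $n$ nodes and $\Omega(n\sqrt{\log n})$ distinct partitions with the following property. For every $K\ge3$, each of these partitions is, up to labels, the unique equilibrium at some resolution.*

To make (3) tight, we must spread the total drop in $p$ evenly over about $\log n$ scales near a simple fraction. We use the fraction $1/2$. One group of nodes, the *clock*, detects the scale of $\gamma-1/2$. A second group, the *probes*, then distinguishes about $n/\sqrt{\log n}$ resolutions within that scale. The clock resets the probes so that they can be used again at the next scale.

**Parameters.** Put $\gamma=(1+\lambda)/2$ and double all utilities. A neighbor then contributes $1-\lambda$ and a non-neighbor contributes $-1-\lambda$. The *balance* of a node toward a set is its number of neighbors there minus its number of non-neighbors there.

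Let $\ell$ be a large even integer, and set
$$J=\lfloor\log_8\sqrt\ell\rfloor,\qquad N=J\ell,\qquad r=\lfloor\ell\sqrt J\rfloor,\qquad L=1000N .$$
For $0\le j\le J$, set
$$\lambda_j=8^j/r,\qquad V_j=2\cdot8^j=2r\lambda_j,\qquad \theta_j=2\lceil\lambda_jL/2\rceil .$$
Then $r<N/2$, $r^2\le\ell N$, $\lambda_jN\ge1$ and $\lambda_J\le\ell^{-1/2}$.

For $1\le i\le N$, let $v_0(i)=0$, and for $j\ge1$ let
$$v_j(i)=\begin{cases}V_j&\text{if } j\ell/2<i\le j\ell/2+r,\\ 0&\text{otherwise.}\end{cases}$$
This will be the field on probe $i$ at scale $j$. Write $j(l)=\lceil l/\ell\rceil$.

**Lemma 4.** *There are signs $s_{il}\in\{-1,1\}$, for $1\le i,l\le N$, such that for all $i,j,l$,*
$$\sum_{l'\le j\ell}s_{il'}=-v_j(i), \tag{4}$$
$$\Big|\sum_{l'\le l}s_{il'}\Big|\le6\lambda_{j(l)}N,\qquad\Big|\sum_{i'\le i}s_{i'l}\Big|\le6\lambda_{j(l)}N. \tag{5}$$

*Proof.* With $j=j(l)$, let $\mu_{il}=(v_{j-1}(i)-v_j(i))/\ell$, which lies in $[-1,1]$. Round the matrix $(1+\mu_{il})/2$ by Fact 1, and write the result as $(1+s_{il})/2$. Every initial sum of $s$ is within $2$ of the corresponding sum of $\mu$.

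The first $j\ell$ entries of row $i$ of the unrounded matrix sum to the integer $(j\ell-v_j(i))/2$. This sum is preserved, which gives (4).

For $\mu$, a row sum up to $l$ has absolute value at most $V_j\le2\lambda_jN$. An initial sum of column $l$ has absolute value at most $2V_jr/\ell\le4\lambda_jN$. Since $2\le2\lambda_jN$, (5) follows. ∎

**The graph.** The node set consists of the following parts.

- Three *cores* $Q_0,Q_1,Q_2$, which are cliques of sizes $4L$, $5L$ and $3L$.
- A *ballast* $B$, which is an independent set of size $L$, completely joined to $Q_0$.
- Two independent *tuning sets* $R_0,R_1$ of sizes $2N+1$ and $2N+2$, completely joined to $Q_0$ and $Q_1$ respectively.
- A clique $X$ of probes $i=1,\dots,N$, completely joined to $Q_0\cup B\cup Q_1$.
- A clique $Y$ of clock nodes $l=1,\dots,N$, completely joined to $Q_0\cup Q_2$.

Join probe $i$ to clock node $l$ when $s_{il}=1$.

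Choose the neighbors of probe $i$ in $R_0\cup R_1$ so that its balance toward $R_0$ minus its balance toward $R_1$ equals
$$h_i=N+1-2i-\sum_l s_{il}.$$
Choose the neighbors of clock node $l$ in $R_0$ so that its balance toward $R_0$ equals $-h'_l$, where
$$h'_l=N+1-2l-\theta_{j(l)}.$$
Both choices are possible, because $h_i$ and $h'_l$ are odd and have absolute value at most $2N+1$. There are no other edges. The graph has $13L+6N+3$ nodes.

The first step is to rule out all unintended arrangements of the large sets.

**Lemma 5.** *Let $K\ge3$ and $0\le\lambda\le2\lambda_J$. In every equilibrium, the sets $Q_0\cup B\cup R_0$, $Q_1\cup R_1$ and $Q_2$ lie in three distinct communities $\mathcal C_0,\mathcal C_1,\mathcal C_2$. Moreover, $X\subseteq\mathcal C_0\cup\mathcal C_1$ and $Y\subseteq\mathcal C_0\cup\mathcal C_2$.*

*Proof.* By Lemma 2, no core is split. Define the *rough value* of a community to a node as the node's balance toward the core and ballast nodes in it. This differs from the doubled utility by at most $6N+4+o(N)\le L/100$, however the node itself is counted. So in an equilibrium, no move raises a rough value by more than $L/50$.

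Suppose two cores are together. Since $K\ge3$, some community $\mathcal D$ contains no core. Let $\beta$ ballast nodes lie in $\mathcal D$, and let $\beta_0$ lie with $Q_0$, so that $\beta+\beta_0\le L$. There are three cases.

1. *$Q_1$ and $Q_2$ are together.* A node of $Q_2$ has rough value at most $-2L$, and would get $-\beta\ge-L$ in $\mathcal D$.
2. *Only $Q_0$ and $Q_2$ are together.* A ballast node in $\mathcal D$ has $-\beta$, and would get $L-\beta_0\ge\beta$ with $Q_0$. Hence $\beta\le L/100$. A node of $Q_2$ then has $-L-\beta_0$, and would get at least $-L/100$ in $\mathcal D$.
3. *Only $Q_0$ and $Q_1$ are together.* A ballast node with $Q_0$ has $-L-\beta_0$, and would get $-\beta\ge-L+\beta_0$ in $\mathcal D$. Hence $\beta_0\le L/100$. A node of $Q_0$ then has $-L+\beta_0$, and would get $\beta\ge0$ in $\mathcal D$.

Each case gives an improving move, so the cores are apart.

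Now every node outside the cores has rough value at least $3L$ with a core to which it is joined. A ballast, tuning or clock node has rough value at most $0$ in every other community, so it is placed as claimed. Once $B\subseteq\mathcal C_0$, the same argument applies to the probes. ∎

**The remaining decisions.** Let $z_i=1$ if probe $i$ is in $\mathcal C_0$, and let $w_l=1$ if clock node $l$ is in $\mathcal C_2$. Otherwise these variables are $0$. Put $x=\sum z_i$, $y=\sum w_l$, $x_{-i}=x-z_i$ and $y_{-l}=y-w_l$. The community sizes are
$$n_0=5L+3N+1+x-y,\qquad n_1=5L+3N+2-x,\qquad n_2=3L+y .$$

The advantage of $\mathcal C_0$ over $\mathcal C_1$ for probe $i$ is
$$\begin{aligned}\Gamma_i&=h_i+2x_{-i}-(N-1)+\sum_ls_{il}(1-w_l)-\lambda(2x_{-i}-y)\\&=2(x_{-i}-i+1)-\sum_ls_{il}w_l-\lambda(2x_{-i}-y).\end{aligned} \tag{6}$$
Likewise, the advantage of $\mathcal C_2$ over $\mathcal C_0$ for clock node $l$ is
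$$\Gamma'_l=2(y_{-l}-l+1)-\theta_{j(l)}-\sum_is_{il}z_i+\lambda\,(2L+3N+x-2y_{-l}). \tag{7}$$
The last parenthesis in (7) lies in $[2L,3L]$. In an equilibrium, an advantage is nonnegative when its variable is $1$ and nonpositive when its variable is $0$.

**Lemma 6.** *Let $1\le t\le J$ and $\lambda_t\le\lambda\le2\lambda_t$. In every equilibrium, $w_l=1$ exactly for $l\le t\ell$.*

*Proof.* Let $a$ be the first index with $z_a=0$, or $N+1$ if there is none. Let $b$ be the last index with $z_b=1$, or $0$ if there is none. Put $D=b-a+1\ge0$. Define $a',b',D'$ from $w$ in the same way, and let $j=j(b')$.

The vector $z$ agrees with the average of the indicator vectors of $\{1,\dots,a-1\}$ and $\{1,\dots,b\}$, except in $D$ coordinates, where it differs by $1/2$. The analogous statement holds for $w$. Hence (5) gives
$$\Big|\sum_ls_{il}w_l\Big|\le6\lambda_jN+\frac{D'}2,\qquad\Big|\sum_is_{il}z_i\Big|\le6\lambda_{j(l)}N+\frac D2. \tag{8}$$

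If $D>0$, then (6) and (8) give
$$0\ge\Gamma_a-\Gamma_b\ge2D-2\lambda-12\lambda_jN-D'.$$
If $D'>0$, then (7), (8) and $j(a')\le j$ give
$$0\ge\Gamma'_{a'}-\Gamma'_{b'}\ge2D'-2\lambda-12\lambda_jN-D.$$
Using the inequality for the larger of $D$ and $D'$, together with $\lambda\le1\le\lambda_jN$, we obtain $\max(D,D')\le14\lambda_jN$.

Suppose $j>t$. Then $\lambda\le\lambda_j/4$. Since $y_{-b'}\le b'-1$,
$$\Gamma'_{b'}\le-\lambda_jL+13\lambda_jN+\tfrac34\lambda_jL<0,$$
which is impossible. Thus $j\le t$, that is, $b'\le t\ell$.

Suppose $a'\le t\ell$. Since $y_{-a'}\ge a'-1$,
$$\Gamma'_{a'}\ge-(\lambda_tL+2)-13\lambda_tN+2\lambda_tL>0,$$
which is also impossible. ∎

*Proof of Theorem 2.* Take integers $t$ and $k$ with $1\le t\le J$ and $(r+1)/2\le k\le r$. Put $\lambda=V_t/(2k-1)$, which lies in $[\lambda_t,2\lambda_t]$, and let $x_0=t\ell/2$. By Lemma 6, (4) and (6), every equilibrium satisfies
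$$\Gamma_i=2(1-\lambda)(x_{-i}-i+1)+g(i),\qquad g(i)=v_t(i)-2\lambda(i-1-x_0).$$

For $i\le x_0$, clearly $g(i)>0$. For $x_0<i\le x_0+k$, we have $g(i)\ge V_t-2\lambda(k-1)=\lambda>0$. For $i>x_0+k$, we have $g(i)\le V_t-2\lambda k=-\lambda<0$.

The first index $a$ with $z_a=0$, if there is one, satisfies $g(a)\le\Gamma_a\le0$. Hence $a>x_0+k$. The last index $b$ with $z_b=1$, if there is one, satisfies $g(b)\ge\Gamma_b\ge0$. Hence $b\le x_0+k$. So $z_i=1$ exactly for $i\le x_0+k$.

An equilibrium exists, and we have shown that it is unique up to labels. It determines the pair $(t,k)$. There are at least $Jr/2=\Omega(N\sqrt{\log N})$ such pairs, and the graph has $\Theta(N)$ nodes. Taking the largest even $\ell$ for which it has at most $n$ nodes completes the proof. ∎

### 3.3 Covering All Resolutions by Optima

To match Proposition 1, we must control the number of internal edges exactly. Section 3.3.1 provides this control, and Section 3.3.2 describes the target landscape. Section 3.3.3 combines the two.

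#### 3.3.1 Realizing a Prescribed Landscape

For $d\in\{2,3\}$ and $t\in\mathbb Z^d$, put
$$q(t)=\sum_kt_k^2+\sum_{k<l}t_kt_l .$$
Let $\partial_k$ denote the forward difference in coordinate $k$. A function $F$ on $\{0,\dots,N\}^d$ is *$C$-smooth* if $|\partial_kF|\le CN$ and $|\partial_k\partial_lF|\le C$ for all $k,l$, wherever these differences are defined. It is *pairwise* if it is a sum of functions that each depend on at most two coordinates.

**Theorem 3.** *Let $C$ be a positive integer and let $\rho=30C$. For every integer-valued, pairwise, $C$-smooth function $F$ on $\{0,\dots,N\}^d$, there are a graph with $O_C(N)$ nodes and an affine function $\Lambda$ such that*
$$\max_\pi\Phi^{(C+\lambda)/\rho^2}(\pi)=\Lambda(\lambda)+\max_t\big(F(t)-\lambda q(t)\big)$$
*for all $K\ge d+1$ and all $\lambda\in[0,1]$.*

Each coordinate $t_k$ is stored in a clique that is split between a central community and a community of its own. Sparse edges between these cliques supply the mixed differences of $F$. The main task is to show that an optimum splits each clique in the intended way.

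*Proof.* Write $\gamma=(C+\lambda)/\rho^2$, so that $\rho^{-2}\le\gamma\le1/2$. Let $\tilde F=F+Cq$. Its mixed second differences lie in $[0,2C]$, and its pure second differences have absolute value at most $3C$. Since $\tilde F$ is pairwise,
$$\tilde F(t)-\tilde F(0)=\sum_k\sum_{u=1}^{t_k}f_k(u)+\sum_{k<l}\sum_{u=1}^{t_k}\sum_{v=1}^{t_l}w_{kl}(u,v) \tag{9}$$
for integers $f_k(u)=O_C(N)$ and $w_{kl}(u,v)\in[0,2C]$. Set $w_{lk}(v,u)=w_{kl}(u,v)$.

**The graph.** For $k=1,\dots,d$, take a clique $X_k$ divided into $N$ numbered *units* of $\rho$ nodes each. Let $u(i)$ be the number of the unit containing node $i$.

Place $w_{kl}(u,v)$ edges between unit $u$ of $X_k$ and unit $v$ of $X_l$. To choose their endpoints in a given unit, list that unit's edges to $X_l$ in increasing order of $v$, and deal them cyclically among its $\rho$ nodes. Since $2C\le\rho$, the edges between any two units form a matching.

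Give the nodes $i$ of unit $u$ of $X_k$ integers $c_i$ that differ by at most one and sum to $f_k(u)$. Put
$$h_i=\rho N-\rho(2u(i)-1)+c_i,\qquad R=\max_i|h_i| .$$
Add a set $R_0$ of size $R+\rho N$ and sets $R_1,\dots,R_d$ of size $R$. Join each $i\in X_k$ to nodes of $R_0\cup R_k$ so that its degree into $R_0$ minus its degree into $R_k$ equals $h_i$.

Let $S=O_C(N)$ be the number of nodes so far. Add cliques $Q_0,\dots,Q_d$, called cores, of size $L=3\rho^2S$. Completely join $R_k$ to $Q_k$ for $k\ge0$, and completely join $X_k$ to $Q_0\cup Q_k$ for $k\ge1$.

**Coarse structure of an optimum.** By Lemma 2, no core is split. If two cores were together, some community would contain no core. Moving one of the two there would gain at least $\gamma L^2-2LS>0$. Hence the cores lie in distinct communities $\mathcal C_0,\dots,\mathcal C_d$.

Any other node has utility at least $L/2-S>S$ with a core to which it is joined, and at most $S$ elsewhere. So $R_k\subseteq\mathcal C_k$ and $X_k\subseteq\mathcal C_0\cup\mathcal C_k$.

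Such a partition is determined by the set $Z=\mathcal C_0\cap\bigcup_kX_k$. Let $x_k=|Z\cap X_k|$ and $\bar n=L+R+\rho N$. The community sizes are $\bar n+\sum_kx_k$ and $\bar n-x_1,\dots,\bar n-x_d$, so $p$ equals $q(x)$ plus a constant. The clique $X_k$ contributes $x_k^2-\rho Nx_k$ internal edges plus a constant. Therefore, up to an affine function of $\gamma$ that does not depend on $Z$, the potential is
$$\sum_kx_k^2+\sum_{i\in Z}\big(c_i-\rho(2u(i)-1)\big)+e_\times(Z)-\gamma q(x), \tag{10}$$
where $e_\times(Z)$ counts the edges inside $Z$ between different cliques $X_k$.

Call $Z$ *aligned* if it consists of the first $t_k$ units of each $X_k$, for some $t$. In that case $x=\rho t$, and by (9) the expression (10) equals $F(t)-F(0)-\lambda q(t)$. It remains to prove that an optimal $Z$ is aligned.

**Alignment.** Let $a_k$ be the first unit of $X_k$ not contained in $Z$, or $N+1$ if there is none. Let $b_k$ be the last unit meeting $Z$, or $0$ if there is none. Put $D=\max_k(b_k-a_k+1)$ and fix a $k$ attaining this maximum. The set $Z$ is aligned exactly when $D=0$.

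For $i\in X_k$, let $\psi_i$ be $c_i$ plus the number of neighbors of $i$ in $Z\setminus X_k$. For $i$ in unit $u$, the cyclic dealing and the matching property give
$$\Big|\psi_i-\frac1\rho\Big(f_k(u)+\sum_{l\ne k}\sum_{v<a_l}w_{kl}(u,v)\Big)\Big|\le3+2D .$$
The inner parenthesis is $\partial_k\tilde F$ at the point with $t_k=u-1$ and $t_l=a_l-1$ for $l\neq k$. It changes by at most $3C\le\rho$ when $u$ changes by one. Thus
$$|\psi_i-\psi_{i'}|\le|u(i)-u(i')|+6+4D\qquad(i,i'\in X_k). \tag{11}$$

Suppose $D\ge2$. Add to $Z$ a missing node of unit $a_k$, and remove from $Z$ a node of unit $b_k$. By (10) and (11), this gains at least $(2\rho-1)(D-1)-6-4D>0$, a contradiction.

Suppose $D=1$. Then some unit $U$ of $X_k$ has $s$ nodes in $Z$, with $0<s<\rho$. Replace $Z$ by $Z\cup U$ with probability $s/\rho$, and by $Z\setminus U$ otherwise. The new value of $x_k$ has mean equal to the old value and variance $s(\rho-s)$. By (11), the expected change in (10) is
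$$(1-\gamma)s(\rho-s)+\frac1\rho\sum_{i\in U\setminus Z}\ \sum_{i'\in U\cap Z}(\psi_i-\psi_{i'})\ \ge\ s(\rho-s)\Big(1-\gamma-\frac{10}\rho\Big)>0 .$$
This is again a contradiction, so $D=0$. ∎

#### 3.3.2 A Smooth Lattice Polygon

We add a few edges to Jarník's polygon [10] so that its slope changes at a controlled rate.

**Lemma 7.** *For large $N$ there is a concave piecewise linear function $f:\mathbb R\to\mathbb R$ with slopes in $[0,1]$ such that:*

1. *$f$ has $M=\Omega(N^{4/3})$ corners, all of them lattice points with abscissa in $[0,2N^2]$;*
2. *for every integer $\tau$, the function $H_\tau(t)=f(q(t)-\tau)$ is $22$-smooth on $\{0,\dots,N\}^d$.*

*Proof.* Let $f(s)=s$ for $s\le0$. Continue with one segment for each slope in $(0,1)$ that is a multiple of $1/N$ or has reduced denominator at most $N^{2/3}$, in decreasing order of slope. End with a horizontal ray.

Give a segment horizontal length $N$ if its slope is a multiple of $1/N$. Otherwise give it horizontal length equal to the reduced denominator of its slope. All corners are then lattice points, and the total length is at most $N^2+(N^{2/3})^3=2N^2$. There are $\Omega(N^{4/3})$ reduced fractions in $(0,1)$ with denominator at most $N^{2/3}$. This proves the first claim.

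Two slopes differing by $\eta$ have at least $N\eta-1$ multiples of $1/N$ strictly between them. The right derivative therefore satisfies
$$|f'(s)-f'(s')|\le\frac{|s-s'|}{N^2}+\frac1N .$$

Let $s=q(t)-\tau$, $a=\partial_kq(t)$ and $b=\partial_lq(t)$. Then $0\le a,b\le4N$ and $\partial_k\partial_lq\in\{1,2\}$. Since $f$ is $1$-Lipschitz, $|\partial_kH_\tau|\le4N$ and
$$|\partial_k\partial_lH_\tau(t)|\le2+\int_0^a|f'(s+b+\xi)-f'(s+\xi)|\,d\xi\le2+4N\cdot\frac5N=22 .$$
This proves the second claim. ∎

#### 3.3.3 Many Successive Optima

**Theorem 4.** *Uniformly over all $K\ge4$, $\mathrm{Opt}_K(n)=\Omega(n^{4/3})$. In addition, $\mathrm{Opt}_3(n)=\Omega(n^{4/3}/\sqrt{\log n})$.*

With three communities we can realize $\lfloor H_\tau\rfloor$ directly, but the binary form $q$ misses most integers. With four communities, $q$ takes enough values, but $\lfloor H_\tau\rfloor$ need not be pairwise. We replace it by a pairwise function that touches it from below along a random surface.

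*Proof.* Call $t$ *marked* if $q(t)-\tau$ is the abscissa of a corner of $f$. Given a function $F\le H_\tau$, call $t$ a *contact* if it is marked and $F(t)=H_\tau(t)$.

Let $t$ be a contact, and let $\lambda$ lie strictly between the two slopes at its corner. Then $t$ maximizes $H_\tau-\lambda q$, and hence also $F-\lambda q$. So the function $\lambda\mapsto\max(F-\lambda q)$ has a linear piece of slope $-q(t)$ inside $[0,1]$.

Pieces with different slopes require different partitions. By Theorem 3, it therefore suffices to find an integer-valued, pairwise, $O(1)$-smooth $F\le H_\tau$ whose contacts take many values of $q$. We then take $N$ to be a small constant times $n$.

Choose $\tau$ uniformly among the integers in $[-2N^2,6N^2]$. Since $0\le q\le6N^2$, every $t$ is marked with the same probability
$$\nu=\frac M{8N^2+1}.$$

**Three communities.** Take $d=2$ and $F=\lfloor H_\tau\rfloor$. Every marked point is a contact. By the sixfold symmetry of $x^2+xy+y^2$, each of its values up to $N^2$ is attained with $0\le x,y\le N$. By Fact 2, the expected number of values of $q$ at contacts is $\Omega(\nu N^2/\sqrt{\log N})=\Omega(N^{4/3}/\sqrt{\log N})$.

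**Four or more communities: the function $F$.** Take $d=3$ and write $t=(x,y,z)$. Choose $\alpha$ and $\beta$ uniformly in $[0,1]$. The function
$$\Psi_0(t)=\lfloor H_\tau(t)\rfloor-\lfloor\alpha xz\rfloor-\lfloor\beta yz\rfloor$$
is $C_0$-smooth for an absolute integer constant $C_0$. Put $W=C_0+1$, and choose $\delta$ uniformly among the integers in $[-3WN,3WN]$. The four random choices $\tau,\alpha,\beta,\delta$ are independent. Define
$$\Psi=\Psi_0+Wz^2-\delta z,\qquad g(x,y)=\min_{0\le z\le N}\Psi(x,y,z),$$
$$F(t)=g(x,y)+\lfloor\alpha xz\rfloor+\lfloor\beta yz\rfloor+\delta z-Wz^2 .$$
Then $F$ is integer-valued and pairwise, and $F=\lfloor H_\tau\rfloor-(\Psi-g)\le H_\tau$.

To check smoothness, note that $C_0<\partial_z^2\Psi\le3W$. A unit change of $x$ or $y$ changes $\partial_z\Psi$ by at most $C_0$. Hence it changes the least minimizer $\zeta(x,y)$ of $\Psi(x,y,\cdot)$ by at most one.

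Suppose $|x-x'|+|y-y'|\le2$, and write $\zeta=\zeta(x,y)$ and $\zeta'=\zeta(x',y')$. Then $|\zeta-\zeta'|\le2$, and
$$0\le\Psi(x',y',\zeta)-g(x',y')\le\Psi(x,y,\zeta)-\Psi(x,y,\zeta')+4C_0\le4C_0 .$$
The first and second differences of $g$ at $(x,y)$ are thus within $O(1)$ of those of $\Psi(\cdot,\cdot,\zeta)$. So $g$ is $O(1)$-smooth, and so is $F$.

**The random surface.** Let $\Sigma$ be the set of points with $0<z<N$ and $\Psi(t)=g(x,y)$. Every marked point of $\Sigma$ is a contact.

Put $\omega=\partial_z(\Psi_0+Wz^2)$. By convexity in $z$, a point with $0<z<N$ belongs to $\Sigma$ exactly when
$$\omega(x,y,z-1)\le\delta\le \omega(x,y,z). \tag{12}$$
This interval lies in $[-3WN,3WN]$ and contains between $1$ and $3W+1$ integers. Hence, for such a point,
$$\Pr(t\in\Sigma\mid\tau,\alpha,\beta)=\Theta(1/N). \tag{13}$$
Condition (12) also implies
$$\delta+\alpha x+\beta y=\partial_zH_\tau(t)+2Wz+O(1). \tag{14}$$

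Let $t\ne t'$ satisfy $q(t)=q(t')$. Since $q$ is strictly increasing in $z$, the number $\kappa(t,t')=\max(|x-x'|,|y-y'|)$ is positive. If both points are in $\Sigma$, then (14) confines $\alpha(x-x')+\beta(y-y')$ to an interval of length $O(1)$ determined by $\tau,t,t'$. Given $\tau$, this has probability $O(1/\kappa(t,t'))$. Combining with (13),
$$\Pr(t,t'\in\Sigma\mid\tau)=O\Big(\frac1{N\,\kappa(t,t')}\Big). \tag{15}$$

**Counting collisions.** We claim that
$$\sum_{t\ne t',\ q(t)=q(t')}\frac1{\kappa(t,t')}=O(N^3). \tag{16}$$
Write $t-t'=ja$, where $j\ge1$ and $a$ is a primitive integer vector. Put $b=(I+\mathbf 1\mathbf 1^{\mathsf T})(t+t')\in\{0,\dots,8N\}^3$. The triple $(j,a,b)$ determines $(t,t')$, and $q(t)=q(t')$ means $a\cdot b=0$. Let $r=\|a\|_\infty$, so that $r\le N/j$.

For fixed $a$ there are $O(N^2/r)$ choices of $b$. Indeed, choose a coordinate where $a$ has absolute value $r$. The other two coordinates of $b$ determine the third. They satisfy a linear congruence modulo $r$, which has exactly $r$ solutions in $(\mathbb Z/r\mathbb Z)^2$ because $a$ is primitive.

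Next, the sum of $1/\max(|a_1|,|a_2|)$ over all $a$ with $\|a\|_\infty=r$ and $(a_1,a_2)\ne0$ is $O(r)$. To see this, note that the maximum equals $k<r$ for $16k$ vectors, and equals $r$ for $8r(2r+1)$ vectors.

The left side of (16) is therefore at most
$$\sum_{j\ge1}\ \sum_{r\le N/j}\frac1j\cdot O\Big(\frac{N^2}r\Big)\cdot O(r)=O(N^3).$$

**Second moment.** Let $S_1$ be the number of marked points in $\Sigma$. Let $S_2$ be the number of ordered pairs of such points with equal $q$, including identical pairs. Let $S_0$ be the number of distinct values of $q$ among these points.

Being marked depends only on $\tau$ and $q(t)$. So (13), (15) and (16) give
$$\mathbb ES_1=\Theta(\nu N^2),\qquad\mathbb ES_2=O(\nu N^2).$$
Cauchy–Schwarz gives $S_1\le\sqrt{S_0S_2}$. A second application gives
$$\mathbb ES_0\ge\frac{(\mathbb ES_1)^2}{\mathbb ES_2}=\Omega(\nu N^2)=\Omega(N^{4/3}).$$
Some choice of $\tau,\alpha,\beta,\delta$ attains this bound, which completes the proof. ∎

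### 3.4 Summary

Theorems 1 and 2 give $\mathrm{Eq}_K(n)=\Theta(n\sqrt{\log n})$ for every fixed $K\ge3$. Proposition 1 and Theorem 4 give $\mathrm{Opt}_K(n)=\Theta(n^{4/3})$ for every $K\ge4$. With two communities, equilibria and optima need worst-case lists of the same length, up to one partition. With any larger fixed number, accepting equilibria shortens the worst-case list by a factor of $n^{1/3-o(1)}$.

## 4. Conclusion

The stability intervals of [1] lead to a covering problem, whose worst-case order of growth we have determined for every fixed number of communities. The answer depends on the arithmetic of the resolution. Away from fractions with small denominator, a linear number of equilibria suffices. Near $1/2$, the same nodes can be reused at logarithmically many scales.

Three questions remain open. First, with an unrestricted number of communities, the bounds for equilibria are $\Omega(n\sqrt{\log n})$ and $O(n^{4/3})$. Second, for optima with exactly three communities, a factor of $\sqrt{\log n}$ is undetermined. Third, the cover in Theorem 1 starts from global optima, so the proof does not show how to find a cover of that size in polynomial time.
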